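# From Noisy Residuals to Noise-Free Rates: The Approach Radius of Mean Payoffs for Every Convex Target

Claude

*Autonomous unpublished manuscript*

## Abstract

In Zhao's controlled Blackwell–betting game, a controller observes noisy payoffs whose conditional means $m_t$ it can confine to any supporting halfspace of a convex target $S$. The known guarantee adds a statistical radius of order at least $T^{-1/2}$ to the geometric one, which erases all fast rates. We determine how far this can be improved for the mean payoffs. For every compact convex $S$ in the unit ball of $\mathbb R^d$, $d\ge2$, the best bound on $\operatorname{dist}(\bar m_T,S)$ attainable with probability $1-\alpha$ in all such games is, up to universal constants,

$$
\frac{V_T(S)}{T}+\omega_S\!\left(\sqrt{\frac{\log(1/\alpha)}{T}}\right).
$$

Here $V_T(S)$ is the value of the noise-free game and $\omega_S$ is a modulus of smoothness of $S$. At fixed confidence the first term dominates, so noise costs only a constant factor, whatever the target and dimension. We also show that $V_T(S)/T$ has the order of the largest expected signed distance under the passive conditional-mean null. The rate $T^{-1/2}$ can be beaten exactly when $S$ has no corner, and no target admits a rate below $\log T/T$. Blackwell's own rule misses the improvement even on the disk.

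## 1 Introduction

Approachability asks a controller to steer an average of vector payoffs into a convex set $S$ [2]. In Shimkin's formulation [17], an online learner proposes a normal $w_t$, and an action makes the residual

$$
q(w_t,r_t)=\langle w_t,r_t\rangle-h_S(w_t)
$$

nonpositive, where $h_S$ is the support function. The distance to $S$ is then $O(T^{-1/2})$ in general and $O(\log T/T)$ for smooth targets.

Zhao [19] adds noise: the action controls only the residual of the conditional mean $m_t$. With probability $1-\alpha$ under the null, the bound on $\operatorname{dist}(\bar r_T,S)$ is

$$
\frac{a_T}{T}+2B\sqrt{\frac{\log(1/\alpha)+\ell_T}{T}},
\tag{1}
$$

where $a_T$ and $\ell_T$ bound two regrets and $B$ bounds the residuals. As noted there, the second term swamps the first for smooth targets.

For the observed average this is unavoidable. If $r_t$ is a fixed boundary point plus a fair sign times a unit normal, the distance has order $T^{-1/2}$ for every $S$. Yet in that example the mean payoffs never leave $S$. When the noise is measurement error, their average $\bar m_T$ is the quantity one wants to control.

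This paper finds the optimal radius for $\bar m_T$. The difficulty is that the controller knows $\bar m_T$ only to within $T^{-1/2}$, while Nature sees the estimation error and can exploit it.

**Contributions.**

1. We prove matching upper and lower bounds for every target, with constants independent of the target and the dimension (Theorem 5.5). The statistical radius enters only through the modulus $\omega_S$.
2. For every target we construct a two-action game whose noise-free radius is $1/T$ and whose noisy radius is at least of order $\omega_S(\sqrt{\log(1/\alpha)/T})$.
3. We characterize the noise-free value by a martingale problem, and hence by the bias of the signed distance in a passive test.
4. We give a reflection rule that attains the optimum and keeps the betting guarantees of [19]. For smooth targets it is explicit and valid at all times.
5. We show by example that Blackwell's projection rule attains only $T^{-1/2}$ on the disk.

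The optimality statements fix the target and take the worst game with that target. The upper bounds are guarantees under the null. They are not certificates implied by non-rejection.

## 2 Two Control Protocols

Throughout, $d\ge2$, and $\mathbb B$ and $\mathbb S$ are the unit ball and sphere of $\mathbb R^d$. The target $S\subset\mathbb B$ is nonempty, compact and convex. Write $h=h_S$, and fix a Borel map $s(w)\in S$ with $\langle w,s(w)\rangle=h(w)$. Put $L=\log(1/\alpha)$. The constants $c,C$ and those implicit in $\asymp$ are universal unless stated otherwise.

### 2.1 The noise-free halfspace game

In each round the controller chooses $w_t\in\mathbb B$. Nature then chooses $r_t$ with $\|r_t\|\le2$ and $q(w_t,r_t)\le0$. The value is

$$
V_T=\inf_{w_1}\sup_{r_1}\cdots\inf_{w_T}\sup_{r_T}\;T\operatorname{dist}(\bar r_T,S).
$$

Continuation values are 1-Lipschitz in the running sum, and both players have Borel $\varepsilon$-optimal pure strategies.

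### 2.2 The noisy mean-payoff game

Round $t$ now proceeds as follows.

1. The controller chooses $w_t\in\mathbb B$ from $r_1,\dots,r_{t-1}$, possibly at random.
2. Nature, knowing $w_t$ and the whole past, chooses a law with mean $m_t$ such that $\|m_t\|\le2$ and $q(w_t,m_t)\le0$.
3. The controller observes a draw $r_t=m_t+\xi_t$ from that law, where $\|\xi_t\|\le1$.

Let $R_T(\alpha)$ be the infimum of the $\varepsilon$ for which some controller ensures

$$
\mathbb P\{\operatorname{dist}(\bar m_T,S)>\varepsilon\}\le\alpha
$$

against every Nature.

This is the hardest instance, with these bounds, of the controlled game in [19, Section 5.5]. That game assumes that every $w$ has a *null-safe* action, one under which all null means satisfy $q(w,m)\le0$. A controller for our game can therefore be run in any such game, by playing a null-safe action for $w_t$.

Nature may always omit the noise. Since she moves second, randomization does not help the controller against her pure strategies. Hence

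$$
R_T(\alpha)\ge V_T/T\qquad(\alpha<1).
\tag{2}
$$

### 2.3 The shared signed distance

Restricting the support representation of distance to unit normals gives the signed distance

$$
\operatorname{sd}(x)=\max_{w\in\mathbb S}q(w,x),\qquad \operatorname{dist}(x,S)=\operatorname{sd}(x)_+ .
$$

Let $\Delta(w,w')=h(w)+h(w')-h(w+w')\ge0$. The modulus of smoothness of $S$ is

$$
\omega(\tau)=\max_{x\in S,\ \|z\|\le\tau}\{\operatorname{sd}(x+z)+\operatorname{sd}(x-z)\}
=\max_{w,w'\in\mathbb S}\{\tau\|w-w'\|-\Delta(w,w')\}.
$$

The second form follows by exchanging the maxima.

**Lemma 2.1 (Quadratic scaling).** Let $\tau>0$.

(a) For each $\lambda\ge1$ there are $w,w'\in\mathbb S$ with $\|w-w'\|\le2/\lambda$ and

$$
\tau\|w-w'\|-\Delta(w,w')\ge\frac{\omega(\lambda\tau)}{2\lambda^2}.
$$

In particular, $\omega(\lambda\tau)\le2\lambda^2\omega(\tau)$.

(b) We have $\omega(\tau)\le2\tau$. If $\tau\le2$, then $\omega(\tau)\ge\tau^2/4$.

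(c) If $w,\nu\in\mathbb S$, $x\in S$ and $q(\nu,x)=0$, then

$$
\frac{\tau^2}{8\omega(\tau)}\|w-\nu\|^2\le-q(w,x)+\omega(\tau).
$$

The proof is in Appendix A.1.

A *normal martingale* is an $\mathbb R^d$-valued martingale $v_0,\dots,v_T$ with $v_T\in\mathbb S$. Define its variation and its total Jensen gap by

$$
A(v)=\sum_{t=1}^T\mathbb E\|v_t-v_{t-1}\|,\qquad
J(v)=\sum_{t=0}^{T-1}\mathbb E[h(v_T)-h(v_t)],
$$

and put $U_T(b)=\sup_v\{bA(v)-J(v)\}$.

We use two facts repeatedly. For bounded martingale differences $\zeta_t$ and predictable points $x_t\in S$,

$$
\mathbb E\langle v_T,\zeta_t\rangle=\mathbb E\langle v_t-v_{t-1},\zeta_t\rangle,
\qquad
\sum_{t=1}^T\mathbb E\,q(v_T,x_t)\le-J(v).
\tag{3}
$$

The inequality is an equality when $x_t=s(v_{t-1})$.

Finally, define the *passive bias*

$$
\beta_T=\sup\mathbb E[\operatorname{sd}(\bar r_T)].
$$

The supremum is over adapted processes with $m_t=\mathbb E_{t-1}r_t\in S$ and $\|r_t-m_t\|\le1$. This is the passive null of [19].

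**Proposition 2.2.** $U_T(1/2)\le T\beta_T\le U_T(1)$.

*Proof.* Given a passive null, let $v_T$ attain $\operatorname{sd}(\bar r_T)$ and put $v_t=\mathbb E_tv_T$. Then (3) gives $T\,\mathbb E\operatorname{sd}(\bar r_T)\le A(v)-J(v)$.

Conversely, given $v$, let $e_t$ be the unit vector along $v_t-v_{t-1}$, or zero if this increment vanishes. The differences $\zeta_t=e_t-\mathbb E_{t-1}e_t$ satisfy

$$
\|\zeta_t\|\le2,\qquad \mathbb E_{t-1}\|\zeta_t\|^2\le1,\qquad \sum_t\mathbb E\langle v_T,\zeta_t\rangle=A(v).
\tag{4}
$$

For $r_t=s(v_{t-1})+\zeta_t/2$ we get $T\,\mathbb E\operatorname{sd}(\bar r_T)\ge\sum_t\mathbb E\,q(v_T,r_t)=A(v)/2-J(v)$. ∎

## 3 From a Signed Residual to a Noise-Tolerant Controller

Consider a deterministic learner that receives inputs $y_t$ with $\|y_t\|\le7$ and computes $w_t\in\mathbb B$ from $y_1,\dots,y_{t-1}$. Let $\eta>0$ and $\Lambda_n\ge0$. The learner has *offset regret* $(\eta,\Lambda_n)$ up to time $T\le\infty$ if, for all inputs, all $n\le T$ and all $w\in\mathbb S$,

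$$
\sum_{t=1}^n\bigl\{q(w,y_t)-q(w_t,y_t)+\eta\|w-w_t\|^2\bigr\}\le\Lambda_n .
\tag{5}
$$

**Proposition 3.1 (An offset learner for every target).** For every finite $T$ and every $\tau>0$, some learner satisfies (5) with

$$
\eta=\frac{\tau^2}{32\,\omega(\tau)},\qquad \Lambda_n=\tfrac12U_T(14)+\tfrac12T\omega(\tau).
$$

*Proof.* Write $g_{u,y}(w)=q(w,y)-q(u,y)+\eta\|w-u\|^2$.

*One round.* We claim that for every $y$ there are $u\in\mathbb B$ and $x\in S$ with

$$
g_{u,y}(w)\le\tfrac12q(w,x)+\tfrac12\omega(\tau)\qquad\text{for all }w\in\mathbb S.
\tag{6}
$$

Let $\delta=\operatorname{sd}(y)$. If $\delta<-2\eta$, take $u=0$ and $x=y$. Then $g_{0,y}(w)=q(w,y)+\eta\le\frac12q(w,y)$.

Otherwise write $y=x+\delta\nu$ with $x\in S$, $\nu\in\mathbb S$ and $q(\nu,x)=0$. For $\delta>0$, take $x$ to be the projection of $y$ on $S$. For $\delta\le0$, take $\nu$ attaining $\operatorname{sd}(y)$. The point $x=y-\delta\nu$ then lies in $S$, because $q(w,x)\le\delta+|\delta|=0$ for all unit $w$. With $u=\nu$,

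$$
g_{\nu,y}(w)=q(w,x)+(\eta-\delta/2)\|w-\nu\|^2\le q(w,x)+2\eta\|w-\nu\|^2 .
$$

Lemma 2.1(c) now gives (6).

*Backward induction.* For $F\in C(\mathbb S)$ set

$$
\Phi_0(F)=\max_{\mathbb S}F,\qquad
\Phi_k(F)=\min_{u\in\mathbb B}\max_{\|y\|\le7}\Phi_{k-1}(F+g_{u,y}).
$$

Since $g_{u,y}(w)$ is convex in $u$, induction shows that every $\Phi_k$ is monotone, convex and 1-Lipschitz. The learner that plays the least-norm minimizer satisfies (5) at $n=T$ with bound $\Phi_T(0)$.

We use Fan's minimax theorem [4]: minimum and supremum commute for a payoff that is continuous and convex on a compact convex set and affine in the other variable. Thus

$$
\Phi_k(F)=\sup_P\min_{u\in\mathbb B}\mathbb E_{y\sim P}\,\Phi_{k-1}(F+g_{u,y}),
$$

where $P$ ranges over finitely supported laws on the ball of radius 7.

Start from $F_0=0$. In round $t$, choose $P_t$ that is $\varepsilon$-optimal for $\Phi_{T-t+1}(F_{t-1})$. Let $(u_t,x_t)$ be the pair that (6) assigns to the mean of $P_t$. Draw $y_t\sim P_t$ and put $F_t=F_{t-1}+g_{u_t,y_t}$. Then $\Phi_T(0)\le\mathbb E\max F_T+T\varepsilon$.

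Let $v_T$ maximize $F_T$, and put $v_t=\mathbb E_tv_T$ and $\zeta_t=y_t-\mathbb E_{t-1}y_t$. Since $g_{u,y}$ is affine in $y$, (6) gives

$$
\max F_T\le\sum_t\bigl\{\langle v_T-u_t,\zeta_t\rangle+\tfrac12q(v_T,x_t)+\tfrac12\omega(\tau)\bigr\}.
$$

The first term in the braces has expectation $\mathbb E\langle v_t-v_{t-1},y_t\rangle$. By (3),

$$
\mathbb E\max F_T\le7A(v)-\tfrac12J(v)+\tfrac12T\omega(\tau).
$$

Letting $\varepsilon\to0$ proves the case $n=T$.

For $n<T$ and a given $w$, continue the inputs with $y_t=s(w)$. Every added term in (5) is nonnegative, so the bound also holds at time $n$. ∎

### 3.1 The reflection rule

The *reflected controller* plays the learner's output $w_t$ and feeds it

$$
y_t=2r_t-s(w_t).
$$

This input is the mirror image of the support point $s(w_t)$ in the observation $r_t$.

**Theorem 3.2 (Noise removal).** Suppose the learner satisfies (5) up to time $T$. Against every Nature, with probability at least $1-\alpha$, the reflected controller has

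$$
n\operatorname{dist}(\bar m_n,S)\le\Lambda_n+\frac{2L}{\eta}\qquad\text{for all }n\le T.
$$

*Proof.* For the analysis only, run a second copy of the learner on the inputs $y_t'=s(w_t)-2\xi_t$, and call its outputs $u_t$. Both input sequences have norm at most 7, and

$$
m_t=\tfrac12(y_t+y_t').
$$

The null condition and the inclusion $s(w_t)\in S$ give

$$
q(w_t,y_t)=2q(w_t,r_t)\le2\langle w_t,\xi_t\rangle,\qquad q(u_t,y_t')\le-2\langle u_t,\xi_t\rangle .
$$

Average the two instances of (5) at the same $w$, and use $\|w-w_t\|^2+\|w-u_t\|^2\ge\frac12\|w_t-u_t\|^2$. Maximizing over $w\in\mathbb S$ yields

$$
n\operatorname{sd}(\bar m_n)\le\Lambda_n+M_n,\qquad
M_n=\sum_{t=1}^n\Bigl\{\langle w_t-u_t,\xi_t\rangle-\frac\eta4\|w_t-u_t\|^2\Bigr\}.
$$

Both $w_t$ and $u_t$ are determined before $\xi_t$ is drawn. By Hoeffding's lemma, $\exp(\eta M_n/2)$ is a supermartingale. Ville's inequality gives $\sup_nM_n\le2L/\eta$ with probability at least $1-\alpha$. ∎

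Taking $\tau=\sqrt{L/T}$ in Proposition 3.1 gives the general upper bound.

**Corollary 3.3.** For all $T$ and $\alpha\in(0,1)$, some controller ensures, with probability at least $1-\alpha$,

$$
\max_{n\le T}\,n\operatorname{dist}(\bar m_n,S)\le\tfrac12U_T(14)+65\,T\,\omega\bigl(\sqrt{L/T}\bigr).
$$

The same normals still produce evidence. Since $q(w,y_t)\ge2q(w,r_t)$ for all $w$, with equality at $w_t$, (5) implies

$$
\sum_{t\le T}q(w_t,r_t)\ge T\operatorname{sd}(\bar r_T)-\Lambda_T/2
$$

on every path with $\|r_t\|\le3$. The wealth bound in [19] uses only the positive part of this sum. Its rejection radius (1) therefore holds with $a_T=\Lambda_T/2$.

## 4 Smooth-Target Specializations

### 4.1 An explicit controller

**Corollary 4.1.** Suppose $S=S_0+\varrho\mathbb B$ with $S_0$ compact and convex and $\varrho>0$. Put

$$
\tilde h(w)=h_{S_0}(w)+\tfrac\varrho2(1+\|w\|^2).
$$

Let the learner be projected subgradient descent on $\mathbb B$, with losses $\tilde h(w)-\langle w,y_t\rangle$ and steps $2/(\varrho t)$. With probability at least $1-\alpha$, its reflected controller has

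$$
\operatorname{dist}(\bar m_T,S)\le\frac{64(1+\log T)+8L}{\varrho T}\qquad\text{for all }T\ge1 .
$$

*Proof.* The losses are $\varrho$-strongly convex, and their subgradients $g_t$ have norm at most 8. The usual telescoping of squared distances [6] gives

$$
\sum_{t\le n}\langle g_t,w_t-w\rangle\le\frac\varrho4\sum_{t\le n}\|w_t-w\|^2+\frac{64}{\varrho}(1+\log n).
$$

Also $\tilde h\ge h$, with equality on $\mathbb S$. Strong convexity then yields (5) with $\eta=\varrho/4$ and $\Lambda_n=64(1+\log n)/\varrho$. Apply Theorem 3.2. ∎

### 4.2 Blackwell's direction loses the fast rate

Let $S$ be the unit disk. Blackwell's rule may be implemented by $w_1=e_1$ and $w_t=\bar r_{t-1}/\|\bar r_{t-1}\|$. Without noise its rate is $O(\log T/T)$ [17].

**Proposition 4.2.** Let $T=2n$. Against this rule, Nature can force

$$
\operatorname{dist}(\bar m_T,S)\ge\frac{N_+}{33\,T},
$$

where $2N$ is a sum of $n$ independent fair signs. The distance is thus at least of order $T^{-1/2}$ with constant probability.

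*Proof.* For $t\le n$, Nature plays $r_t=(1+\epsilon_t/2)e_1$ with fair signs $\epsilon_t$. Then $w_t=m_t=e_1$. Put $N=\frac12\sum_{t\le n}\epsilon_t$. For $t>n$, she plays $r_t=m_t=w_t+w_t^\perp$, where $\perp$ is the counterclockwise quarter turn. All these moves are legal.

Let $X_t=t\bar r_t$. We have $\|X_n\|=n+N$, and each later round increases the norm by an amount in $[1,\sqrt2]$. Hence $\|X_T\|\ge T+N$.

Round $t>n$ rotates the sum through the angle

$$
\arctan\frac1{\|X_{t-1}\|+1}\in\Bigl[\frac1{4n},\frac2n\Bigr].
$$

The total angle $\varphi$ therefore lies in $[1/4,2]$. Since $T\bar m_T=X_T-Ne_1$,

$$
T\|\bar m_T\|\ge\|X_T\|-N\cos\varphi\ge T+N(1-\cos\varphi).
$$

Finally, $1-\cos\varphi>1/33$. ∎

## 5 Matching Lower Bounds

We now show that both terms in Corollary 3.3 are necessary for every target. Noise forces the second term, and a noise-free Nature forces the first. We begin by placing the problem among earlier results.

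### 5.1 Three lines of earlier work

The first line concerns approachability rates. Besides the smooth-target bound of Shimkin [17], Mannor and Perchet [11] give conditions for fast and slow rates in individual games. Dann et al. [3] and Lee et al. [10] study reductions between approachability and other online problems. The guarantees we know for noisy feedback are no faster than $T^{-1/2}$. They include the partial-monitoring bounds of Kwon and Perchet [9], the scalar controller of Overman and Bayati [14], and (1).

The second line obtains small regret from curvature. Huang et al. [7] prove logarithmic upper and lower bounds for linear prediction on curved sets. Tsuchiya and Ito [18] obtain intermediate exponents on uniformly convex sets, and our $\ell_p$ exponents agree with theirs. Kakade and Tewari [8] use strong convexity to absorb martingale fluctuations, which is the mechanism behind Corollary 4.1. Theorem 5.5 needs no curvature assumption and is tight for each target separately.

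The third line supplies tools. Proposition 3.1 uses the minimax duality of Abernethy et al. [1], with a quadratic offset as in Rakhlin and Sridharan [15]. Running an auxiliary learner on the noise goes back at least to Nemirovski et al. [13]; see also [16]. Martingale variation as the gain of an informed player comes from repeated games with incomplete information [12]. Lemma 2.1(a) is an analogue of Figiel's scaling inequality for norms [5].

### 5.2 A two-action game in which noise is the only obstacle

**Theorem 5.1 (The price of noise).** Let $e^{-T}\le\alpha\le1/8$. For every $S$ there is a two-action game, within the bounds of Section 2.2, with the following properties.

1. Every normal has a null-safe action.
2. Without noise, the distance can be kept at most $1/T$.
3. With noise, every controller faces a null under which $\operatorname{dist}(\bar m_T,S)\ge\omega(\sqrt{L/T})/128$ with probability greater than $\alpha$.

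*Proof.* Put $\gamma=\sqrt{L/(8T)}$, and let $w^+,w^-\in\mathbb S$ attain $\omega(\gamma/2)$. Set

$$
\theta=\|w^+-w^-\|>0,\qquad e=(w^+-w^-)/\theta,\qquad x=s(w^++w^-).
$$

Then $\langle w^\pm,e\rangle=\pm\theta/2$ and $q(w^+,x)+q(w^-,x)=-\Delta(w^+,w^-)$.

The actions are $a\in\{-1,1\}$. Under action $a$, the null means form the segment $[x,x+ae]$. An action with $a\langle w,e\rangle\le0$ is null-safe for $w$. Without noise, choosing $a$ against the accumulated displacement from $x$ keeps that displacement in $[-e,e]$. This proves the first two claims.

For the third, let $r_t=x+\frac12(a_t+\epsilon_t)e$. The signs $\epsilon_t$ are independent, with mean $\pm\gamma$ under $\mathbb P_\pm$ and mean zero under $\mathbb P_0$. All three laws are null. Under $\mathbb P_\pm$,

$$
\operatorname{dist}(\bar m_T,S)\ge Y_\pm:=q(w^\pm,x)+\tfrac\theta4(\gamma\pm\bar a_T).
$$

On every path, $Y_++Y_-=\omega(\gamma/2)$. So for one choice of sign, the event $E=\{Y_\pm\ge\omega(\gamma/2)/2\}$ has $\mathbb P_0(E)\ge1/2$. By Cauchy–Schwarz,

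$$
\tfrac14\le\mathbb P_\pm(E)\,\mathbb E_0\frac{d\mathbb P_0}{d\mathbb P_\pm}=\mathbb P_\pm(E)(1-\gamma^2)^{-T}.
$$

Thus $\mathbb P_\pm(E)\ge\frac14e^{-2\gamma^2T}=\frac14\alpha^{1/4}>\alpha$. Lemma 2.1(a) gives $\omega(\gamma/2)\ge\omega(\sqrt{L/T})/64$, which completes the proof. ∎

### 5.3 Martingale strategies for a noise-free Nature

Without noise, Nature cannot fluctuate across the controller's hyperplane. The next lemma shows that she can still collect a fixed fraction of the variation of a normal martingale, apart from its radial part

$$
A^{\rm rad}(v)=\sum_{t=1}^T\mathbb E\bigl|\|v_t\|-\|v_{t-1}\|\bigr|.
$$

**Lemma 5.2.** Every normal martingale satisfies

$$
A(v)\le4\{V_T+J(v)\}+2A^{\rm rad}(v).
$$

*Proof.* Fix a deterministic controller that guarantees $V_T+\varepsilon$. Nature simulates $v$. In round $t$, let $\nu_t$ be the unit vector along $w_t$, or a fixed unit vector if $w_t=0$. Let $p_t$ be the projection of $v_t$ on the ray $\mathbb R_+\nu_t$, and put $D_t=\|v_t-p_t\|$.

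Let $e_t=(v_t-p_t)/D_t$, with $e_t=0$ if $D_t=0$. Then $\langle\nu_t,e_t\rangle\le0$ and $\langle v_t,e_t\rangle=D_t$. Nature plays the legal move

$$
r_t=s(v_{t-1})+e_t .
$$

The play is adapted to the filtration of $v$, so $\nu_t$ is predictable. By (3),

$$
V_T+\varepsilon\ge\sum_t\mathbb E\,q(v_T,r_t)=\sum_t\mathbb ED_t-J(v).
$$

Next, $\bigl\|v_t-\|v_t\|\nu_t\bigr\|\le D_t+\bigl|\|p_t\|-\|v_t\|\bigr|\le2D_t$. The point $c_t=\|v_{t-1}\|\nu_t$ is predictable, so Jensen's inequality gives

$$
\mathbb E\|v_t-v_{t-1}\|\le2\,\mathbb E\|v_t-c_t\|\le4\,\mathbb ED_t+2\,\mathbb E\bigl|\|v_t\|-\|v_{t-1}\|\bigr|.
$$

Sum over $t$ and let $\varepsilon\to0$. ∎

Write $\kappa=T\omega(T^{-1/2})$. By Lemma 2.1(b), $\kappa\ge1/4$.

**Lemma 5.3.** $V_T\ge\kappa/4096$.

*Proof.* Lemma 2.1(a) with $\lambda=32$ provides unit vectors $w,w'$ at distance $\theta\le1/16$ with

$$
\frac{\theta}{32\sqrt T}-\Delta(w,w')\ge\frac{\omega(T^{-1/2})}{2048}.
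$$

Let $k=\lceil2\sqrt T\rceil\le3\sqrt T$. Let $M_t$ start at zero and follow a simple random walk with step $1/k$, absorbed at $\pm1$, until time $T-1$. Its last step is a martingale jump to $\pm1$.

By Kolmogorov's inequality, the walk is absorbed with probability at most $T/k^2\le1/4$. The last jump has expected size $1-\mathbb EM_{T-1}^2\ge3/4$. Hence

$$
\sum_t\mathbb E|M_t-M_{t-1}|\ge\frac{3T}{4k}\ge\frac{\sqrt T}4.
$$

Put $v_t=\frac12(w+w')+\frac12M_t(w-w')$. Then $A(v)\ge\theta\sqrt T/8$, and Jensen's inequality gives $J(v)\le T\Delta(w,w')/2$.

The norm $\|v_t\|=(1-\theta^2/4+M_t^2\theta^2/4)^{1/2}$ is $\theta^2/4$-Lipschitz in $M_t\in[-1,1]$. Therefore $A^{\rm rad}(v)\le\theta A(v)/2\le A(v)/4$. Lemma 5.2 gives

$$
V_T\ge\frac{A(v)}8-J(v)\ge\frac T2\Bigl\{\frac\theta{32\sqrt T}-\Delta(w,w')\Bigr\}\ge\frac{\kappa}{4096}. \qquad∎
$$

Two further estimates control the radial part in general and remove the dependence of $U_T(b)$ on $b$.

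**Lemma 5.4.**

(a) Every normal martingale has $A^{\rm rad}(v)\le C\sqrt{\kappa\{J(v)+\kappa\}}$.

(b) $U_T(14)\le C\,U_T(1/5)$.

*Proof.* In both parts, extend $v$ by $v_t=v_T$ for $t>T$.

(a) The process $Z_t=1-\|v_t\|$ is a supermartingale in $[0,1]$. Put $z_t=\mathbb EZ_t$. Let $\nu$ be the unit vector along $v_t$, or a fixed unit vector if $v_t=0$. Then $\mathbb E\|v_T-\nu\|^2=2z_t$ and $\langle v_t,s(\nu)\rangle=h(v_t)$. Lemma 2.1(c), with $w=v_T$ and $x=s(\nu)$, gives

$$
\mathbb E[h(v_T)-h(v_t)]\ge\frac{\tau^2z_t}{4\omega(\tau)}-\omega(\tau)\qquad\text{for all }\tau>0.
\tag{7}
$$

Take $\tau=T^{-1/2}$ and sum over $t<T$. This yields $\sum_tz_t\le Q$, where $Q=4\kappa\{J(v)+\kappa\}\ge1/4$. As $z_t$ is nonincreasing, $z_n\le\min\{1,Q/n\}$.

Now use the identity $(\sqrt b-\sqrt a)^2=b-a+2\sqrt a(\sqrt a-\sqrt b)$. Since $Z$ and $\sqrt Z$ are supermartingales bounded by one,

$$
\mathbb E\bigl(\sqrt{Z_t}-\sqrt{Z_{t-1}}\bigr)^2\le2\,\mathbb E\bigl(\sqrt{Z_{t-1}}-\sqrt{Z_t}\bigr).
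$$

These terms sum over $t>n$ to at most $2\sqrt{z_n}$. Also $\mathbb E(\sqrt{Z_t}+\sqrt{Z_{t-1}})^2\le4z_n$ for $t>n$. By Cauchy–Schwarz,

$$
\sum_{n<t\le2n}\mathbb E|Z_t-Z_{t-1}|\le\sqrt{8n}\,z_n^{3/4}\le\sqrt{8n}\,\min\{1,Q/n\}^{3/4}.
$$

Sum over $n=1,2,4,\dots$. The terms are geometric on each side of $n=Q$, so the total is at most $C\sqrt Q$. The remaining term $t=1$ is at most $1\le2\sqrt Q$.

(b) We compress time by a factor of about $k$. This divides $J$ by about $k$, while dividing $A$ by at most $10\sqrt k$.

Given $v$, take $\zeta_t$ from (4), with $\zeta_t=0$ for $t>T$. Set $\sigma_0=0$. Let $\sigma_j$ be the first $t>\sigma_{j-1}$ at which

$$
t-\sigma_{j-1}=4k\qquad\text{or}\qquad\Bigl\|\sum_{\sigma_{j-1}<i\le t}\zeta_i\Bigr\|\ge8\sqrt k .
$$

Since $\sigma_T\ge T$, the process $v_j'=v_{\sigma_j}$, $0\le j\le T$, is a normal martingale. The block sums of $\zeta$ are martingale differences of norm at most $10\sqrt k$. By (3) and (4),

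$$
A(v)\le10\sqrt k\,A(v').
$$

By Doob's inequality, each block is shorter than $4k$ with conditional probability at most $1/16$. The event $\sigma_j<jk$ requires more than $3j/4$ of the first $j$ blocks to be short. Its probability is therefore at most $2^j16^{-3j/4}=4^{-j}$.

The process $G_t=\mathbb E_th(v_T)-h(v_t)$ is a supermartingale in $[0,2]$. Optional stopping on $\{\sigma_j\ge jk\}$ gives $\mathbb EG_{\sigma_j}\le\mathbb EG_{jk}+2\cdot4^{-j}$ for $j\ge1$. Since $\mathbb EG_t$ is nonincreasing,

$$
J(v')\le2+\sum_{j\ge1}\bigl(\mathbb EG_{jk}+2\cdot4^{-j}\bigr)\le\frac{J(v)}k+3.
$$

With $k=700^2$ we obtain

$$
14A(v)-J(v)\le k\{A(v')/5-J(v')+3\}\le k\{U_T(1/5)+3\}.
$$

It remains to absorb the additive constant. A martingale that jumps in its first step from $(w+w')/2$ to $w$ or $w'$ shows that $U_T(b)\ge\omega(b)/2$. Hence $U_T(1/5)\ge1/200$. ∎

### 5.4 The rate theorem

**Theorem 5.5 (Optimal radius for every target).** Let $d\ge2$, and let $S\subset\mathbb B$ be nonempty, compact and convex.

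(i) For every $T\ge1$,

$$
V_T\asymp U_T(1)\asymp T\beta_T .
$$

(ii) For $e^{-T}\le\alpha\le1/8$,

$$
R_T(\alpha)\asymp\frac{V_T}{T}+\omega\!\left(\sqrt{\frac LT}\right).
$$

In particular, $V_T/T\le R_T(\alpha)\le CL\,V_T/T$.

(iii) For every $T\ge1$,

$$
c\bigl\{\log(T+1)+T\omega(T^{-1/2})\bigr\}\le V_T\le C\sum_{t=1}^T\omega(t^{-1/2}).
$$

*Proof.* (i) In the noise-free game, feed $r_t$ directly to the learner of Proposition 3.1. Letting $\tau\downarrow0$ gives $V_T\le U_T(14)/2$.

Conversely, Lemmas 5.2, 5.3 and 5.4(a) show that every normal martingale satisfies

$$
A\le4V_T+4J+C\sqrt{\kappa(J+\kappa)}\le5J+C'V_T .
$$

Thus $U_T(1/5)\le CV_T$. By Lemma 5.4(b), $U_T(b)\asymp V_T$ for all $b\in[1/5,14]$. Proposition 2.2 completes this part.

(ii) The upper bound follows from Corollary 3.3 and the proof of (i). The lower bound follows from (2) and Theorem 5.1. For the last statement, Lemmas 2.1(a) and 5.3 give

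$$
\omega\bigl(\sqrt{L/T}\bigr)\le2L\kappa/T\le CL\,V_T/T.
$$

(iii) For the upper bound, let $b_i^2=\mathbb E\|v_i-v_{i-1}\|^2$, and take $z_t$ as in (7). Orthogonality of increments gives $\sum_{i\ge t}b_i^2=1-\mathbb E\|v_{t-1}\|^2\le2z_{t-1}$. Since $\sum_{i\ge t}i^{-2}\le2/t$,

$$
A(v)\le\sum_{t=1}^T\sum_{i\ge t}\frac{b_i}{i}\le\sum_{t=1}^T2\sqrt{z_{t-1}/t}.
$$

Subtract (7), applied at time $t-1$ with $\tau=t^{-1/2}$. The inequality $2x-x^2/(4\omega)\le4\omega$ then gives $U_T(1)\le5\sum_t\omega(t^{-1/2})$.

In view of Lemma 5.3, only the logarithmic lower bound remains. First let $S$ be the unit disk, and let $X_t=t\bar r_t$. Nature plays $r_t=\hat X+e$, where $\hat X$ is a unit vector along $X_{t-1}$ and $e$ is a unit vector with $e\perp w_t$ and $\langle\hat X,e\rangle\ge0$. Then

$$
\|X_t\|^2\ge(\|X_{t-1}\|+1)^2+1 .
$$

As $\|X_t\|\le2t$, the norm grows by at least $1+1/(4t)$ in round $t$. So the disk has $V_T\ge\frac14\log(T+1)$.

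For general $S$, place a planar normal martingale in a coordinate plane and average over the rotations of that plane. This leaves $A$ unchanged. It replaces $h(v)$ by $\bar h\|v\|$ for some $\bar h\in[0,1]$, so the averaged $J$ is at most its value for the disk. Hence $U_T(1)$ is at least as large for $S$ as for the disk. Part (i) transfers this comparison to $V_T$. ∎

The restriction $d\ge2$ is needed. For $S=\{0\}\subset\mathbb R$ one has $V_T\le2$, while the game of Theorem 5.1 forces a radius of order $T^{-1/2}$.

**Corollary 5.6 (A horizon-free controller).** For $\alpha\le1/8$, one controller ensures, with probability at least $1-\alpha$ and simultaneously for all $T$,

$$
\operatorname{dist}(\bar m_T,S)\le C\left\{\frac{V_T}T+\omega\!\left(\sqrt{\frac{L+\log\log(eT)}{T}}\right)\right\}.
$$

The proof, by restarts, is in Appendix A.2.

### 5.5 A rate dictionary

Call $x\in S$ a *corner* if it has two distinct unit outer normals. Theorem 5.5 gives the following orders. In this table the constants may depend on $S$.

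| Target | $\omega(\tau)$ for $\tau\le1$ | Noise-free radius $V_T/T$ | Noisy radius $R_T(\alpha)$ |
|---|---|---|---|
| Has a corner | $\tau$ | $T^{-1/2}$ | $\sqrt{L/T}$ |
| $\ell_p$ ball, $1<p<2$ | $\tau^p$ | $T^{-p/2}$ | $(L/T)^{p/2}$ |
| $S_0+\varrho\mathbb B$ | $\tau^2$ | $\log T/T$ | $(\log T+L)/T$ |

The moduli are computed in Appendix A.3. There we also show that $\omega(\tau)=o(\tau)$ when $S$ has no corner. Consequently, at fixed confidence, $R_T(\alpha)=o(T^{-1/2})$ if and only if $S$ has no corner.

## 6 Conclusion

For mean payoffs, the statistical radius of the controlled Blackwell–betting game can be replaced by its image under the target's modulus of smoothness. For every target, no further improvement in order is possible. At fixed confidence, three quantities agree up to universal constants: the noise-free radius, the noisy mean-payoff radius, and the passive bias of the signed distance.

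The general controller comes from backward induction, and we make no efficiency claim for it outside Corollary 4.1. We also do not determine for which targets the iterated logarithm in Corollary 5.6 is necessary.

## 7 Disclosure

This paper and its proofs were written by an AI system, Claude. They have not been independently reviewed.

## A Supporting Derivations

### A.1 Proof of Lemma 2.1

(a) Take distinct $w_0,w_4\in\mathbb S$. Divide a shortest arc between them into four arcs of angle $\varphi\le\pi/4$, with division points $w_1,w_2,w_3$. Put $\Delta_i=\Delta(w_{i-1},w_{i+1})$.

We have $w_{i-1}+w_{i+1}=2\cos\varphi\,w_i$ and $w_0+w_4=2\cos(2\varphi)\,w_2$. Homogeneity of $h$ gives

$$
\Delta(w_0,w_4)=\Delta_1+2\cos\varphi\,\Delta_2+\Delta_3\ge4\cos^2\varphi\,\min_i\Delta_i .
$$

Each chord $\|w_{i-1}-w_{i+1}\|$ equals $\|w_0-w_4\|/(2\cos\varphi)$. So any pair can be replaced by one whose chord is shorter by a factor in $[\sqrt2,2]$, without increasing the ratio of $\Delta$ to the squared chord.

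Start from a pair attaining $\omega(\lambda\tau)$. If this value is zero, the claim is trivial. Otherwise let the pair have chord $\theta$ and $\Delta=K\theta^2$. Repeated replacement gives a pair with chord $\theta'\in[\theta/(2\lambda),\theta/\lambda]$ and $\Delta'\le K\theta'^2$. Then

$$
\tau\theta'-\Delta'\ge\frac\theta{2\lambda}\Bigl(\tau-\frac{K\theta}\lambda\Bigr)=\frac{\omega(\lambda\tau)}{2\lambda^2}.
$$

(b) The upper bound follows from $\Delta\ge0$. An antipodal pair gives $\omega(2)\ge2$. Part (a) with $\lambda=2/\tau$ gives the lower bound.

(c) Put $\theta=\|w-\nu\|$. Since $h(w+\nu)\ge\langle w+\nu,x\rangle$, for every $\lambda\ge0$ we have

$$
-q(w,x)\ge\Delta(w,\nu)\ge\lambda\tau\theta-\omega(\lambda\tau)\ge\lambda\tau\theta-(1+2\lambda^2)\omega(\tau).
$$

Choose $\lambda=\tau\theta/(4\omega(\tau))$. ∎

### A.2 Proof of Corollary 5.6

Put

$$
\Psi(n,\ell)=U_n(14)+\max_{1\le k\le n}k\,\omega\bigl(\sqrt{\ell/k}\bigr),\qquad \Psi(0,\ell)=0 .
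$$

This function is nondecreasing in both arguments, and it is unbounded in $n$ by Theorem 5.5. For $n,\ell\ge1$, Lemma 2.1 and Theorem 5.5 give

$$
c\le\Psi(n,\ell)\le C\bigl\{V_n+n\,\omega\bigl(\sqrt{\ell/n}\bigr)\bigr\}\le C'\sqrt{n\ell}.
\tag{8}
$$

Let $L_j=\log(j(j+1)/\alpha)$, and let $T_j$ be the largest $n$ with $\Psi(n,L_j)\le2^j$. By (8), $T_j\ge1$ for all large $j$. In epoch $j\ge1$, restart the controller of Corollary 3.3 with horizon $T_j$ and error probability $e^{-L_j}$. Empty epochs are skipped.

The error probabilities sum to $\alpha$. Outside the error events, convexity of the distance gives

$$
T\operatorname{dist}(\bar m_T,S)\le65\sum_{i\le j}2^i\le130\cdot2^j
$$

whenever $T$ lies in epoch $j$.

If $j\ge2$, then $T>T_{j-1}$, so $2^{j-1}<\Psi(T,L_j)$. Together with the lower bound in (8), this gives $2^j\le C\Psi(T,L_j)$ for every $j$. The upper bound in (8) then yields $4^j\le CTL_j$. It follows that $j\le C\{\log(eT)+L\}$, and hence $L_j\le C\{L+\log\log(eT)\}$. Substitute this in (8) and apply Lemma 2.1(a). ∎

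### A.3 The moduli in the dictionary

*Corners.* We have $\Delta(w,w')=0$ exactly when $w$ and $w'$ are both normals at $s(w+w')$. A corner with normals $w\ne w'$ therefore gives $\omega(\tau)\ge\tau\|w-w'\|$. If there is no corner, compactness bounds $\Delta$ away from zero on $\{\|w-w'\|\ge\varepsilon\}$. Then $\omega(\tau)\le\varepsilon\tau$ for all small $\tau$.

*Smooth targets.* For $S=S_0+\varrho\mathbb B$,

$$
\Delta(w,w')\ge\varrho\,(2-\|w+w'\|)\ge\tfrac\varrho4\|w-w'\|^2 .
$$

Hence $\omega(\tau)\le\tau^2/\varrho$. The lower bound is Lemma 2.1(b).

*The $\ell_p$ ball.* Here constants depend on $p$ and $d$. Let $p'=p/(p-1)$, so that $h=\|\cdot\|_{p'}$, and write $\hat w=w/\|w\|_{p'}$. The triangle inequality and Clarkson's inequality give

$$
\Delta(w,w')\ge\min\{\|w\|_{p'},\|w'\|_{p'}\}\bigl(2-\|\hat w+\hat w'\|_{p'}\bigr)\ge c\|w-w'\|^{p'} .
$$

Thus $\omega(\tau)\le C\tau^p$. Conversely, for $\tau\le1$ the points $e_1\pm\tau e_2$ lie at distance at least $c\tau^p$ from $S$. The first formula for $\omega$ then gives $\omega(\tau)\ge c\tau^p$.
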